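# Limits of Spectral Randomization via Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spectrum of a signal of prime length $N$ can be permuted pairwise independently with one sample per output value. We study the price of more independence, allowing any fixed relative mean-square error strictly between 0 and 1. For every $N$, we construct an exactly 3-wise independent permutation that costs $N^{O(1/\log\log N)}$ non-adaptive samples per output value. We prove that 3-wise independence needs $\exp(\Omega(\log^{1/9}N))$ samples and that 4-wise independence needs $\Omega(N)$, even for adaptive algorithms. We also consider hashing the spectrum into $b\le\sqrt N$ buckets, with independence required up to a constant factor greater than 1. There, 3-wise independence costs $b^{1+o(1)}$ samples, but more than $b\,\mathrm{polylog}(b)$, while 4-wise and 5-wise independence cost $b^{2+o(1)}$. All bounds count samples, not time.

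## 1. INTRODUCTION

Let $\mathbf A$ be a signal of length $N$ with spectrum $\widehat{\mathbf A}$. Many sparse Fourier algorithms begin by separating the large coefficients from one another. They shuffle the frequencies at random and cut the result into $b$ buckets. Both operations must be simulated from a few values of $\mathbf A$.

The ideal algorithm of Gilbert, Guha, Indyk, Muthukrishnan and Strauss [9] uses a uniformly random permutation. They set this aside as too expensive [9, Section 3.2] and use a random affine map $\omega\mapsto\sigma\omega+\theta$. For prime $N$, this map is pairwise independent and costs one sample per output value. It is far from 3-wise independent, because it preserves arithmetic progressions. Three frequencies in progression share a bucket with probability of order $1/b$, instead of $1/b^2$. One can repair this by hashing into $b^2$ buckets and merging them at random, at a cost of order $b^2$ samples. For $k$-wise independence the same repair costs order $b^{k-1}$.

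We ask how far this step can be improved. Our *main result* is that a third degree of independence has an overhead that is subpolynomial but more than polylogarithmic, and that a fourth has polynomial overhead. The table gives the number of samples needed to produce one value of the permuted signal, or one value of all $b$ bucket signals together. The relative mean-square error is any constant in $(0,1)$. In the last column, $b\le\sqrt N$ and independence is required up to a constant factor greater than 1.

| Independence | Permutation | Hashing into $b$ buckets |
|---|---|---|
| 2-wise, $N$ prime (known) | $1$ | $O(b)$ |
| 3-wise, upper bound | $N^{O(1/\log\log N)}$ | $b^{1+O(1/\log\log b)}$ |
| 3-wise, lower bound | $\exp(\Omega(\log^{1/9}N))$ | $b\exp(\Omega(\log^{1/9}b))$ |
| 4-wise and 5-wise | $\Theta(N)$ | $b^{2+o(1)}$ |

Thus, at polylogarithmic cost, the pairwise independence of the permutation in [9] is the most that can be had. The lower bounds allow adaptive sampling, arbitrary computation, and arbitrary phase changes in the coefficients. The constructions are linear and non-adaptive, and change no phases. We now relate these results to earlier work.

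**Sparse Fourier Transforms.** Affine permutations remain the standard way to randomize a spectrum; see, *e.g.*, [11, 12]. We know of no earlier bounds on the sample cost of higher independence. Our lower bounds concern this primitive. They are not lower bounds for sparse recovery itself, which can be approached in other ways [5].

**Harmonic Analysis and Additive Combinatorics.** Beurling and Helson [3] showed that only affine maps of the circle preserve absolute convergence of Fourier series. Quantitative versions appear in [16, 19]. The passage from Fourier concentration to additive structure is familiar in that subject. Our hypothesis is weaker than a bound on the Fourier $\ell_1$ norm, since a constant fraction of the energy may be lost. For three frequencies we use the following result of Bloom and Sisask [4], which builds on Kelley and Meka [15].

THEOREM 1. *(Bloom and Sisask [4]) There is $c>0$ such that, for large $\ell$, every subset of $\{1,\dots,\ell\}$ of density greater than $\exp(-c\log^{1/9}\ell)$ contains a nonconstant three-term progression.*

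Improvements to the exponent, such as that of Raghavan [18], carry over directly to our lower bounds.

**Hashing.** Jin and Xu [13] and Fischer, Jin and Xu [8] construct almost linear hash functions that behave independently on tuples with no small integer relation. Following [6], Jin and Xu remove the exceptional triples with Behrend sets. This is the closest earlier idea to our construction. We also use Behrend's convexity argument [2], in the torus form that Green and Wolf [10] gave to Elkin's refinement [7]. What is new is that the buckets must have short filters. We show that, in dimension $d$, a very coarse rounding of the squared norm leaves only a $(O(1)/d)^{d/2}$ fraction of bad triples, while its filters have length $2^{O(d)}$. To pass from functions to permutations we use Feistel rounds [17], repetition [14], and the correction argument of Alon and Lovett [1].

**Organization.** Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the constructions. Section 5 states the gaps that remain.

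## 2. NOTATION AND PRELIMINARIES

We identify $\mathbb Z_n$ with $\{0,\dots,n-1\}$. Write $e(x)=e^{2\pi ix}$, and write $\{x\}$ for the fractional part. Norms of vectors are Euclidean, and

$$\widehat{\mathbf A}(\omega)=N^{-1/2}\sum_t\mathbf A(t)e(-\omega t/N).$$

An *$s$-term polynomial* on $\mathbb Z_n$ is a linear combination of at most $s$ functions $v\mapsto e(tv/n)$. If a spectrum is multiplied by such a polynomial, each value of the new signal is a combination of $s$ values of the old one. We will use the bound

$$\Delta_n(x):=\Big|\frac1n\sum_{v=0}^{n-1}e(vx)\Big|\le\min\Big(1,\frac1{2n\,\mathrm{dist}(x,\mathbb Z)}\Big).\tag{1}$$

Let $\phi:\mathbb Z_N\to\mathbb C$ have modulus 1 everywhere. For a permutation $\pi$ of $\mathbb Z_N$, define

$$R\mathbf A(t)=N^{-1/2}\sum_\omega\phi(\omega)\widehat{\mathbf A}(\omega)e(\pi(\omega)t/N).$$

For a hash function $h:\mathbb Z_N\to\mathbb Z_b$ with buckets $V_j=h^{-1}(j)$, define instead $R\mathbf A(t)\in\mathbb C^b$ by

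$$R\mathbf A(t)_j=N^{-1/2}\sum_{\omega\in V_j}\phi(\omega)\widehat{\mathbf A}(\omega)e(\omega t/N).$$

In both cases $R$ is an isometry.

*Definition 1.* A random permutation or hash function is *sampled with $s$ samples and error $\epsilon$* by a randomized algorithm if the following holds. The coins of the algorithm determine the map and a phase function $\phi$. On input $t$, the algorithm reads at most $s$ values of $\mathbf A$, possibly adaptively, and outputs $\mathbf Z(t)$. For every $\mathbf A$,

$$\mathbb E\sum_t|\mathbf Z(t)-R\mathbf A(t)|^2\le\epsilon^2\|\mathbf A\|^2.$$

Outputting zero has error 1. We assume $0<\epsilon<1$ throughout, and put $\gamma=1-\epsilon^2$. Since $\epsilon$ may be close to 1, the definition admits very leaky filters.

*Definition 2.* For $C\ge1$, a random map $f:\mathbb Z_N\to Y$ is *$(C,k)$-independent* if, for all distinct $\omega_1,\dots,\omega_k$ and all $y_1,\dots,y_k\in Y$,

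$$\Pr[f(\omega_i)=y_i\text{ for all }i]\le C/|Y|^k.$$

A random permutation is *exactly $k$-wise independent* if it sends every $k$-tuple of distinct points to a uniformly random such tuple.

A $(C,k)$-independent map is $(C,k-1)$-independent. An exactly $k$-wise independent permutation is $(2,k)$-independent once $N\ge k^2$.

An *additive quadruple* is a solution of $x_1+x_2=x_3+x_4$. For $X\subseteq\mathbb Z_N$ or $X\subseteq\mathbb Z_N^2$, let $\mathrm{En}(X)$ count the additive quadruples in $X$, modulo $N$. Let $\mathrm{AP}(X)$ count the triples in $X$ with $x+z=2y$ over the integers, including constant triples. The group $\mathbb Z_N$ has $N^3$ additive quadruples. At most $4N^2$ of them have a repeated entry.

## 3. INFEASIBLE RANDOMIZATIONS

We first show that every map that can be sampled retains some additive structure. This rules out cheap 4-wise independence at once. With Theorem 1, it also limits 3-wise independence.

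### 3.1 From Samples to Quadruples

Write $R\mathbf A(t)=\sum_\tau G(t,\tau)\mathbf A(\tau)$. For a permutation,

$$G(t,\tau)=\frac1N\sum_\omega\phi(\omega)e\big((\pi(\omega)t-\omega\tau)/N\big).$$

For a hash function, $G(t,\tau)$ is the vector $(c_j(t-\tau))_j$, where

$$c_j(\tau)=\frac1N\sum_{\omega\in V_j}\phi(\omega)e(\omega\tau/N).$$

Parseval's equality gives $\sum_\tau|G(t,\tau)|^2=1$ in both cases. Let $m(t)$ be the sum of the $s$ largest terms of this sum, and let $m=N^{-1}\sum_t m(t)\in[0,1]$.

LEMMA 2. *If the map is sampled with $s$ samples and error $\epsilon$, then $\mathbb E\,m\ge\gamma$.*

PROOF. Let the entries of $\mathbf A$ be independent uniform signs. Fix the coins and $t$, and condition on the positions and values read. Then $\mathbf Z(t)$ is fixed, and the unread entries are still independent uniform signs. The conditional mean of $|\mathbf Z(t)-R\mathbf A(t)|^2$ is therefore at least

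$$\sum_{\tau\text{ unread}}|G(t,\tau)|^2\ge1-m(t).$$

Summing over $t$ and averaging gives $N(1-\mathbb E\,m)\le\epsilon^2N$. □

LEMMA 3. *For every outcome of the coins, the following hold.*

1. *For a permutation with graph $\Gamma=\{(\omega,\pi(\omega))\}$, we have $m^2\le s\,\mathrm{En}(\Gamma)/N^3$.*
2. *For a hash function, $m^2\le sH/N^3$, where $H$ counts the additive quadruples with $h(\omega_1)=h(\omega_3)$ and $h(\omega_2)=h(\omega_4)$.*
3. *For a hash function, $m=\sum_jm_j$ for some numbers with $0\le m_j\le|V_j|/N$ and $m_j^2\le s\,\mathrm{En}(V_j)/N^3$.*

PROOF. For a permutation, expand $\sum_{t,\tau}|G(t,\tau)|^4$. By orthogonality only additive quadruples of $\Gamma$ contribute, each with a term of modulus $N^{-2}$. The number $Nm$ is a sum of at most $sN$ terms $|G(t,\tau)|^2$. Cauchy–Schwarz gives $(Nm)^2\le sN\cdot\mathrm{En}(\Gamma)/N^2$.

For a hash function, $m(t)$ does not depend on $t$. There is a set $T$ of size at most $s$ such that $m=\sum_jm_j$, where $m_j=\sum_{\tau\in T}|c_j(\tau)|^2$. Parseval's equality gives $m_j\le|V_j|/N$. The same expansion as before gives

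$$\sum_\tau\Big(\sum_j|c_j(\tau)|^2\Big)^2\le\frac H{N^3},\qquad\sum_\tau|c_j(\tau)|^4\le\frac{\mathrm{En}(V_j)}{N^3}.$$

Apply Cauchy–Schwarz on $T$ to each. □

### 3.2 Four Frequencies

THEOREM 4. *Suppose a $(C,4)$-independent map is sampled with $s$ samples and error $\epsilon$.*

1. *If it is a permutation, then $s\ge\gamma^2N/(C+4)$.*
2. *If it is a hash function with $b\le\sqrt N$ buckets, then $s\ge\gamma^2b^2/(C+4)$.*

PROOF. By Lemma 2, $\mathbb E\,m^2\ge\gamma^2$. The permutation sends four distinct frequencies to an additive quadruple with probability at most $N^3\cdot C/N^4$. Hence $\mathbb E\,\mathrm{En}(\Gamma)\le(C+4)N^2$.

The hash function makes two given disjoint pairs both collide with probability at most $C/b^2$. Hence $\mathbb E\,H\le CN^3/b^2+4N^2\le(C+4)N^3/b^2$. In each case, apply Lemma 3. □

### 3.3 Three Frequencies

The next lemma combines Theorem 1 with standard tools.

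LEMMA 5. *There is an absolute constant $c_1$ such that the following holds with $\vartheta(K)=\exp(-c_1\log^9(2K))$. If $X$ is a subset of $\mathbb Z_N$ or $\mathbb Z_N^2$, $K\ge1$, and $\mathrm{En}(X)\ge|X|^3/K$, then $\mathrm{AP}(X)\ge\vartheta(K)|X|^2$.*

PROOF. Each sum modulo $N$ comes from at most four integer sums. By Cauchy–Schwarz, $X$ has at least $|X|^3/(4K)$ additive quadruples over the integers. In two dimensions, the map $(x,y)\mapsto x+2Ny$ preserves and reflects such quadruples. So we may assume $X\subset\mathbb Z$.

We use three results, all found in [21, Chapter 7].

- The Balog–Szemerédi–Gowers theorem gives $X'\subseteq X$ with $|X'|\ge|X|/(2K)^{O(1)}$ and $|X'+X'|\le(2K)^{O(1)}|X'|$.
- Plünnecke's inequality then gives $|X'+X'-X'-X'|\le(2K)^{O(1)}|X'|$.
- Ruzsa's modeling lemma applies to any $q\ge|X'+X'-X'-X'|$. It gives a bijection from at least half of $X'$ to a set $Y\subseteq\mathbb Z_q$ that preserves and reflects additive quadruples.

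Take $q$ to be the least admissible odd prime. Then $Y$ has density $\alpha\ge(2K)^{-O(1)}$, and $q\ge|X|/(2K)^{O(1)}$. Each progression in $Y$ gives one in $X$.

We count progressions in $Y$ by the averaging argument of Varnavides [20]. By Theorem 1, there is $\ell=\exp(O(\log^9(2/\alpha)))$ such that every subset of $\{1,\dots,\ell\}$ of density at least $\alpha/2$ contains a nonconstant progression. If $q\le\ell$, the constant progressions already number $\alpha q\ge\alpha q^2/\ell$.

Otherwise, choose a random $\ell$-term progression in $\mathbb Z_q$ with nonzero difference. With probability at least $\alpha/2$, the set $Y$ has density at least $\alpha/2$ in it. In that event $Y$ contains one of its at most $\ell^2$ nonconstant three-term subprogressions. Each of these is uniform among the $q(q-1)$ nonconstant progressions of $\mathbb Z_q$. So $Y$ contains at least $\alpha q(q-1)/(2\ell^2)$ progressions. Either count proves the lemma. □

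THEOREM 6. *Fix $C$ and $\epsilon$. Suppose a $(C,3)$-independent map is sampled with $s$ samples and error $\epsilon$.*

1. *If it is a permutation and $N$ is large, then $s\ge\exp(\Omega(\log^{1/9}N))$.*
2. *If it is a hash function with $b\le\sqrt N$ buckets and $b$ is large, then $s\ge b\exp(\Omega(\log^{1/9}b))$.*

PROOF. For a permutation, Lemma 2 shows that $m\ge\gamma/2$ with probability at least $\gamma/2$. In that event, Lemma 3 gives $\mathrm{En}(\Gamma)\ge N^3/K$ with $K=4s/\gamma^2$. Hence

$$\mathbb E\,\mathrm{AP}(\Gamma)\ge\tfrac\gamma2\,\vartheta(K)N^2.$$

A nonconstant progression in $\Gamma$ has three distinct first coordinates. There are at most $N^4$ candidates, and each lies in $\Gamma$ with probability at most $C/N^3$. So $\mathbb E\,\mathrm{AP}(\Gamma)\le(C+1)N$. It follows that $\vartheta(K)=O(1/N)$, which is the first statement.

For a hash function, put $p_j=|V_j|/N$. Then $\mathbb E\sum_jp_j^2\le C/b+1/N\le2C/b$. Call bucket $j$ *good* if

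$$m_j\ge\frac\gamma{4b}\qquad\text{and}\qquad p_j\le\frac{8C}{\gamma b}.$$

Buckets that fail the first condition contribute at most $\gamma/4$ to $m$. Those that fail the second contribute, in expectation, at most $\frac{\gamma b}{8C}\mathbb E\sum_jp_j^2\le\gamma/4$. Therefore $\mathbb E\sum_{j\text{ good}}p_j\ge\gamma/2$.

By Lemma 3, a good bucket satisfies

$$\frac{\mathrm{En}(V_j)}{|V_j|^3}\ge\frac{m_j^2}{sp_j^3}\ge\frac1K,\qquad\text{where }K=\frac{2^{13}C^3s}{\gamma^5b}.$$

Good buckets occur with positive probability, so $K\ge1$. They also satisfy $p_j\ge\gamma/(4b)$. Lemma 5 now gives

$$\mathbb E\sum_j\mathrm{AP}(V_j)\ge\vartheta(K)\frac{\gamma^2N^2}{8b}.$$

By independence, the left side is at most $N+CN^2/b^2\le(C+1)N^2/b^2$. Thus $\vartheta(K)=O(1/b)$, which is the second statement. □

## 4. FEASIBLE RANDOMIZATIONS

Throughout this section $\phi\equiv1$. Section 4.1 defines a hash function that is very nearly 3-wise independent, and Section 4.2 shows that it has short filters. We use it for buckets in Section 4.3 and for permutations in Section 4.4.

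### 4.1 Lifting to a Paraboloid

A random affine function takes independent values at three points that are not collinear. We therefore lift the frequencies to points near a paraboloid, where collinear triples are rare.

*Definition 3.* Fix integers $n,b\ge2$ and $d\ge1$. Choose, independently and uniformly,

$$r\in\mathbb Z_n,\qquad a,y\in[0,1)^d,\qquad y_0,\sigma_0\in[0,1),\qquad\sigma\in[0,1)^{d+2}.$$

For an integer $x$, define

$$u(x)=\{ax+y\}\in[0,1)^d,$$

$$L(x)=\big(x,\ \lfloor ax+y\rfloor,\ \lfloor|u(x)|^2+y_0\rfloor\big)\in\mathbb Z^{d+2},$$

$$z(x)=\sigma_0+\sigma\cdot L(x).$$

Floors and fractional parts of vectors are taken coordinatewise. The *lifted hash function* $h:\mathbb Z_n\to\mathbb Z_b$ is

$$h(v)=\lfloor b\,z(x)\rfloor\bmod b,\qquad\text{where }x=(v+r)\bmod n.$$

LEMMA 7. *The values of $h$ at two distinct points are independent and uniform. Its values at three distinct points are within total variation distance $2(18/d)^{d/2}$ of uniform.*

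PROOF. Condition on all coins except $\sigma_0$ and $\sigma$. If the integer vectors $(1,L(x_i))$ are linearly independent, then the $z(x_i)$ are independent and uniform modulo 1. This always holds for two distinct points. For three, it fails only if the lifts are collinear.

Fix $r$ and order the three points so that $x_1<x_2<x_3$. Write $u_i=u(x_i)$. Collinearity means that $L(x_2)=(1-\lambda)L(x_1)+\lambda L(x_3)$ for some $\lambda\in(0,1)$. Since $u(x)$ is an affine function of $L(x)$, the $u_i$ satisfy the same relation. Therefore

$$(1-\lambda)|u_1|^2+\lambda|u_3|^2-|u_2|^2=\lambda(1-\lambda)|u_3-u_1|^2=|u_2-u_1|\,|u_3-u_2|.$$

Let $f_i=\{|u_i|^2+y_0\}$. By the relation in the last coordinate of $L$, the left side equals $(1-\lambda)f_1+\lambda f_3-f_2$, which is less than 1. So $|u_2-u_1|<1$ or $|u_3-u_2|<1$.

Over the choice of $a$ and $y$, any two of the $u_i$ are independent and uniform in $[0,1)^d$. Each of the two events thus has probability at most the volume of the unit ball. That volume is $\pi^{d/2}/\Gamma(d/2+1)\le(18/d)^{d/2}$. □

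Distance $\delta$ is therefore achieved with $d=O(\log(1/\delta)/\log\log(1/\delta))$.

### 4.2 Short Filters

LEMMA 8. *For every $\kappa\in\mathbb Z_b$ and every $\epsilon\in(0,1)$, there is a $(2/\epsilon)^{O(d)}$-term polynomial $P_\kappa$ on $\mathbb Z_n$, determined by the coins of $h$, such that for every $v$,*

$$\mathbb E\,|e(\kappa h(v)/b)-P_\kappa(v)|^2\le\epsilon^2.$$

*The constant in the exponent is absolute.*

The idea is that $|u|^2$ is rounded only to the nearest integer below. Removing that rounding therefore introduces quadratic phases of small curvature. These factor over the coordinates, and each coordinate costs a factor that depends only on $\epsilon$.

PROOF. Fix $v$ and let $x=(v+r)\bmod n$. Errors are root-mean-square errors over the coins. No choice made below depends on $v$.

For $\beta\in[0,1)$, the periodic function $e(-\beta\{\xi\})$ has Fourier coefficients $g_j(\beta)$ with $|g_j(\beta)|\le\min(1,1/|\beta+j|)$. Suppose that $\xi$ is uniform modulo 1 given $\beta$. Then Parseval's equality shows that

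$$e(\beta\lfloor\xi\rfloor)\approx\sum_{|j|\le J}g_j(\beta)\,e((\beta+j)\xi)\quad\text{with error }O(J^{-1/2}).\tag{2}$$

*The outer floor.* Apply (2) with $\beta=\kappa/b$ and $\xi=bz(x)$, which is uniform modulo 1 because of $\sigma_0$. Up to error $\epsilon/2$, this writes $e(\kappa h(v)/b)$ as a combination of $O(\epsilon^{-2})$ functions $e(qz(x))$ with $q\in\mathbb Z$. The coefficients have modulus at most 1. It suffices to approximate each such function within some $\epsilon_1=\Theta(\epsilon^3)$.

*The inner floor.* We have

$$e(qz(x))=e(q\sigma_0+q\sigma_1x)\prod_{i=1}^de\big(\alpha_i\lfloor a_ix+y_i\rfloor\big)\cdot e\big(\beta\lfloor|u(x)|^2+y_0\rfloor\big),$$

where $\alpha_i=\{q\sigma_{i+1}\}$ and $\beta=\{q\sigma_{d+2}\}$. Substitute $\lfloor a_ix+y_i\rfloor=a_ix+y_i-u(x)_i$. Apply (2) to the last factor, using the uniformity of $y_0$. Up to error $\epsilon_1/2$, we obtain a combination of $O(\epsilon_1^{-2})$ functions

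$$e(\eta x)F(u(x)),\qquad F(u)=\prod_{i=1}^de(\theta u_i^2-\alpha_iu_i),\tag{3}$$

with $\eta$ real and $|\theta|=O(\epsilon_1^{-2})$. The coefficients again have modulus at most 1. Among the coins, $F$ depends only on $\sigma$, and $\eta$ only on $\sigma$ and $a$. It suffices to approximate (3) within some $\epsilon_2=\Theta(\epsilon^9)$.

*Truncation on the torus.* Integration by parts shows that the $l$th Fourier coefficient of each factor of $F$ is $O((1+|\theta|)/(1+|l|))$. Hence

$$\sum_{l\in\mathbb Z^d}|\widehat F(l)|^{3/2}\le W$$

for a deterministic $W=(2/\epsilon)^{O(d)}$. Keep the coefficients of modulus at least $\tau=\epsilon_2^4/(16W^2)$. Since $|F|=1$, there are at most $\tau^{-2}$ of them. The discarded coefficients have energy at most $\tau^{1/2}W=\epsilon_2^2/4$. Because $u(x)$ is uniform given $\sigma$, the truncation has error at most $\epsilon_2/2$.

Now $e(l\cdot u(x))=e(l\cdot y)\,e((l\cdot a)x)$. So we are left with at most $\tau^{-2}$ functions $e(\eta'x)$, with coefficients of modulus at most 1. Each $\eta'$ is real and independent of $r$.

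*Return to $\mathbb Z_n$.* Expand $e(\eta'x)$, for $0\le x<n$, in the functions $e(tx/n)$. The coefficients have modulus $\Delta_n(\eta'-t/n)$. By (1), all but the $J$ largest have total energy $O(1/J)$. Since $x$ is uniform and independent of $\eta'$, keeping the $J$ largest has error $O(J^{-1/2})$. A suitable $J=O(\tau^{-4}\epsilon_2^{-2})$ makes the sum of these errors at most $\epsilon_2/2$.

Finally, $e(tx/n)=e(tr/n)e(tv/n)$, so the result is a polynomial in $v$. Multiplying the numbers of terms from the four steps gives $(2/\epsilon)^{O(d)}$. □

### 4.3 Hashing

THEOREM 9. *Fix $k\ge2$. For every $N\ge k$, every large $b$, and every $\epsilon\in(0,1)$, there is a random $h:\mathbb Z_N\to\mathbb Z_b$ such that:*

1. *It takes any prescribed values at any $k$ distinct frequencies with probability $(1\pm O(1/\log b))\,b^{-k}$.*
2. *It is sampled non-adaptively with error $\epsilon$ and $b^{\lfloor k/2\rfloor}(2/\epsilon)^{O(\log b/\log\log b)}$ samples.*

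*The implied constants depend only on $k$.*

PROOF. Let $b'=b^{\lfloor k/2\rfloor}\lceil\log b\rceil$. Let $h':\mathbb Z_N\to\mathbb Z_{b'}$ be a lifted hash function, with $d=O(\log b/\log\log b)$ chosen so that the distance in Lemma 7 is at most $b'^{-2}$. A given pair collides under $h'$ with probability $1/b'$. A given triple collides with probability at most $2/b'^2$. Let $f:\mathbb Z_{b'}\to\mathbb Z_b$ be an independent uniformly random function, and put $h=f\circ h'$.

Suppose $h'$ takes $c$ distinct values on our $k$ frequencies. The conditional probability of the prescribed values is at most $b^{-c}$, and it equals $b^{-k}$ if $c=k$. If no triple collides, then $c\ge k-\lfloor k/2\rfloor$. So $b^k$ times the probability lies between

$$1-\frac{k^2}{b'}\qquad\text{and}\qquad1+\frac{k^2b^{\lfloor k/2\rfloor}}{b'}+\frac{2k^3b^{k-1}}{b'^2}.$$

Since $2\lfloor k/2\rfloor\ge k-1$, this proves the first statement.

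For the second, take the polynomials $P_\kappa$ of Lemma 8 for $h'$, with $P_0=1$. For $l\in\mathbb Z_{b'}$, put

$$H_l=\frac1{b'}\sum_\kappa e(-\kappa l/b')P_\kappa,\qquad\delta_l(\omega)=H_l(\omega)-\mathbf 1[h'(\omega)=l].$$

For each $\omega$, we have $\sum_l\delta_l(\omega)=0$. Parseval's equality on $\mathbb Z_{b'}$ gives $\mathbb E\sum_l|\delta_l(\omega)|^2\le\epsilon^2$.

For bucket $j$, multiply the spectrum by $\sum_{f(l)=j}H_l$. Averaging over $f$ gives, at each $\omega$,

$$\mathbb E_f\sum_j\Big|\sum_{f(l)=j}\delta_l\Big|^2=\Big(1-\frac1b\Big)\sum_l|\delta_l|^2+\frac1b\Big|\sum_l\delta_l\Big|^2\le\sum_l|\delta_l|^2.$$

Weighting by $|\widehat{\mathbf A}(\omega)|^2$ and summing shows that the error is at most $\epsilon$. All $b$ filters are combinations of the same $b'$ polynomials. Together they need $b'(2/\epsilon)^{O(d)}$ samples. □

### 4.4 Permutations

Let $n=\lfloor\sqrt N\rfloor$. Identify each frequency $v+nw$, for $0\le v,w<n$, with $(v,w)\in\mathbb Z_n^2$. These frequencies form the *box*. At most $2n$ frequencies lie outside it.

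Let $h_1,h_2,h_3:\mathbb Z_n\to\mathbb Z_n$ be independent lifted hash functions. Choose $d=O(\log N/\log\log N)$ so that the distance in Lemma 7 is at most $1/n$.

*Definition 4.* A *pass* is the following random permutation. First add a uniformly random shift modulo $N$. Then fix the points outside the box, and apply to the box, in order, the three shears

$$v\leftarrow v+h_1(w),\qquad w\leftarrow w+h_2(v),\qquad v\leftarrow v+h_3(w).$$

We show that twenty independent passes can be sampled, and then that they are almost exactly 3-wise independent.

Let $X$ be a random matrix of operator norm at most 1. An *$(s,\epsilon)$-sampler* for $X$ is a jointly distributed matrix $Y$ with at most $s$ nonzero entries per row, such that $\mathbb E\|(Y-X)\mathbf A\|^2\le\epsilon^2\|\mathbf A\|^2$ for all $\mathbf A$.

LEMMA 10. *Let $Y_i$ be an $(s_i,\epsilon_i)$-sampler for $X_i$, for $i=1,2$, and let the two pairs be independent. Then $Y_2Y_1$ is an $(s_1s_2,\ (1+\epsilon_1)(1+\epsilon_2)-1)$-sampler for $X_2X_1$.*

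PROOF. Write $Y_2Y_1-X_2X_1=(Y_2-X_2)Y_1+X_2(Y_1-X_1)$, and apply this to a unit vector. By independence, the first term has root-mean-square norm at most $\epsilon_2(1+\epsilon_1)$. The second has root-mean-square norm at most $\epsilon_1$. □

LEMMA 11. *If $2N^{-1/4}\le\eta<1$, the operator $R$ of a pass has a $((2/\eta)^{O(\log N/\log\log N)},\ (1+\eta)^6-1)$-sampler.*

PROOF. Let $D$ send $\mathbf A$ to the signal on $\mathbb Z_n^2$ whose unitary Fourier transform is $\widehat{\mathbf A}(v+nw)$. Let $M$ be the operator of the shift, and let $S_i$ be the operators of the shears on signals indexed by $\mathbb Z_n^2$. Then

$$R=D^*S_3S_2S_1DM+(I-D^*D)M.$$

The shift is uniform, so

$$\mathbb E\|(I-D^*D)M\mathbf A\|^2=\frac{N-n^2}N\|\mathbf A\|^2\le\eta^2\|\mathbf A\|^2.$$

We drop this term. The matrix $M$ is diagonal and is its own sampler.

Consider the shear $w\leftarrow w+h_2(v)$. Invert the Fourier transform in $w$ only, and call the new variable $\kappa$. The shear then multiplies entry $(v,\kappa)$ by $e(\kappa h_2(v)/n)$. Replace this factor by the polynomial $P_\kappa(v)$ of Lemma 8. This gives a $((2/\eta)^{O(d)},\eta)$-sampler. The other two shears are symmetric.

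It remains to sample $D$ and $D^*$. The entry of $D$ in row $(\alpha,\kappa)$ and column $t$ has modulus at most

$$\Delta_n(\alpha/n-t/N)\,\Delta_n(\kappa/n-nt/N).$$

By (1), each column has absolute sum $O(\log^2n)$. To bound a row, group the columns by $j=\lfloor nt/N\rfloor$. Within a group, the first factor is $O(1/(1+|j-\alpha|))$, with distance measured cyclically modulo $n$. The points $nt/N$ of a group lie in a unit interval and have spacing $n/N\ge1/(2n)$. So the second factor sums to $O(\log n)$ over the group, and each row also has absolute sum $O(\log^2n)$.

Let row $i$ have absolute sum $\rho_i$. Pick column $t$ with probability $|D_{it}|/\rho_i$, and estimate $(D\mathbf A)_i$ by $\rho_i(D_{it}/|D_{it}|)\mathbf A(t)$. This estimate is unbiased. Averaging $s$ independent copies in each row gives total variance at most

$$\frac1s\sum_i\rho_i\sum_t|D_{it}|\,|\mathbf A(t)|^2=O\Big(\frac{\log^4n}s\Big)\|\mathbf A\|^2.$$

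So $D$ has an $(O(\eta^{-2}\log^4n),\eta)$-sampler, and by symmetry so does $D^*$. Combine the five samplers by Lemma 10. With the dropped term, the error is at most $(1+\eta)^5-1+\eta\le(1+\eta)^6-1$. □

LEMMA 12. *Let $\mu$ be the distribution of the composition of twenty independent passes. For large $N$, there is a distribution $\nu$ on permutations such that $(1-1/N)\mu+\nu/N$ is exactly 3-wise independent.*

PROOF. Follow three distinct frequencies through one pass. After the shift, all three lie in the box except with probability $O(1/n)$.

In the first shear, two points with equal $w$ keep distinct values of $v$. Two points with different $w$ acquire equal values of $v$ with probability $1/n$. Suppose the three values of $v$ are now distinct. By Lemma 7, the second shear makes the three values of $w$ uniform, up to distance $1/n$. In particular, they are distinct except with probability $O(1/n)$. Conditioned on any outcome in which they are distinct, the third shear makes the values of $v$ uniform, up to distance $1/n$. The image is therefore within distance $O(1/n)$ of a uniform triple of distinct frequencies.

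Let $Q$ be the transition matrix of a pass on distinct triples, and let $U$ be the uniform transition matrix. Each row of $Q-U$ has absolute sum $O(N^{-1/2})$. Since $Q$ is doubly stochastic, $Q^{20}-U=(Q-U)^{20}$. This matrix has at most $N^3$ rows, each of absolute sum $O(N^{-10})$. Its operator norm is thus $O(N^{-8.5})$.

We remove the remaining bias as in [1]. Let $\varrho$ range over the inequivalent nontrivial irreducible representations that occur in the action of the symmetric group on distinct triples. Take them real and orthogonal. Put $\widehat\mu(\varrho)=\mathbb E_{\pi\sim\mu}\,\varrho(\pi)$, which has operator norm $O(N^{-8.5})$. Define

$$g(\pi)=\sum_\varrho(\dim\varrho)\,\mathrm{tr}\big(\widehat\mu(\varrho)\varrho(\pi)^{\mathsf T}\big).$$

Since $\sum_\varrho(\dim\varrho)^2\le N^6$, we have $|g|\le1/N$ for large $N$. By Schur orthogonality, a uniform $\pi$ satisfies $\mathbb E\,g(\pi)=0$ and $\mathbb E\,g(\pi)\varrho(\pi)=\widehat\mu(\varrho)$.

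Let $\nu$ have density $1-(N-1)g$ with respect to the uniform distribution. Then $\nu$ is a probability distribution, and each $\varrho$ has mean zero under $(1-1/N)\mu+\nu/N$. The action on distinct triples is transitive, so the transition matrix of this mixture is exactly $U$. □

THEOREM 13. *For every $N\ge16$ and every $\epsilon\in(0,1)$, there is an exactly 3-wise independent permutation of $\mathbb Z_N$ that is sampled non-adaptively with error $\epsilon$ and $(2/\epsilon)^{O(\log N/\log\log N)}$ samples.*

PROOF. If $N$ is bounded or $\epsilon<N^{-1/5}$, the stated number of samples can be taken to exceed $N$. In that case, read the whole signal and use a uniform permutation.

Otherwise use the mixture of Lemma 12. Put $\eta=\epsilon/1000$, which is at least $2N^{-1/4}$ for large $N$. When the permutation is drawn from $\mu$, Lemmas 10 and 11 give a sampler of the stated size with error $(1+\eta)^{120}-1\le\epsilon/2$. When it is drawn from $\nu$, output zero. The mean-square error is at most $(\epsilon^2/4+1/N)\|\mathbf A\|^2\le\epsilon^2\|\mathbf A\|^2$. □

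## 5. CONCLUSION

At any fixed error $\epsilon\in(0,1)$, a $k$-wise independent permutation of the spectrum can be sampled with $N^{o(1)}$ samples exactly when $k\le3$. For prime $N$, it can be sampled with polylogarithmically many exactly when $k\le2$. For hashing into $b\le\sqrt N$ buckets, with independence up to a constant factor greater than 1, the exponent of $b$ is 1 for $k=3$ and is 2 for $k=4$ and $k=5$.

Two gaps remain. For $k=3$, we have not determined the subpolynomial factor, which for permutations lies between $\exp(\Omega(\log^{1/9}N))$ and $\exp(O(\log N/\log\log N))$. For hashing with $k\ge6$, we have shown only that the exponent lies between 2 and $\lfloor k/2\rfloor$. The constants in our constructions are large, and we make no claim about running time.
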